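# Instrumented Principal Component Analysis without a Volatility Model: Estimation and Inference under Graph-Correlated Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The existing inference theory for instrumented principal component analysis (IPCA) with graph-convolutional loadings needs observed factors, independent dates, and an accurate estimate of a conditional Hessian. We remove all three requirements. In our model the factors are latent and the instruments may depend arbitrarily on the past. The noise is a martingale difference that may be correlated along the edges of a known asset graph. Conditional second moments may move arbitrarily within known bounds.

On every graph, the loading space is identified among spaces in which each neighborhood carries less than half of any factor's squared loadings. The constant one half cannot be increased. Below this threshold we give a sequential estimator whose out-of-sample bound has optimal dependence on class size, factor strength and separation from the noise.

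Our main result is root-$T$ inference on time averages of affine functionals of the loading space, with no estimate of the Hessian. It holds for fixed factor strength, more than four moments, negligible pricing errors, and any correctly specified class that stays below the threshold and has a finite sup-norm entropy integral. The estimator is asymptotically normal after a variance-stabilizing step, and the smoothness threshold for Hölder classes is sharp. The method also tests for zero alpha without a model of risk premia. The procedures enumerate nets, and we do not claim that they are computationally efficient.

## 1 Introduction

IPCA models the factor loadings of an asset as functions of its characteristics (Kelly et al., 2019). Later work uses neural networks for these functions (Gu et al., 2021). HeterIPCA (Anonymous, 2026) uses a graph convolutional network (GCN) on the industry graph, and supplies an error bound and a debiased estimator.

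That theory treats the factors as part of an independent sample. In the intended application they are latent, and three difficulties appear together.

1. **Local shocks imitate factors.** Firms in one industry share shocks. Least squares absorbs these shocks into the loadings, and the bias can persist however many assets and dates are observed.
2. **Dates are dependent.** Instruments such as momentum are built from past returns and need not be stationary.
3. **The Hessian is a latent volatility.** Debiasing needs the conditional second moment of the factors. The usual condition asks for an estimate of this unobserved process with error $o(T^{-1/4})$.

We resolve these difficulties when the graph is known, the noise is a martingale difference, and conditional moments obey known bounds (Assumption 1).

1. **Identification.** One half is a sufficient threshold for neighborhood leverage on every graph, and it is sharp on industry graphs (Theorem 1).
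2. **Estimation.** For any finite separated class of loading maps we prove an out-of-sample oracle inequality without stationarity or mixing (Theorem 2). Its constant does not depend on the number of assets or factors.
3. **Inference.** If the class contains the truth and has small enough entropy, the debiasing weights can be chosen without estimating any volatility (Theorem 3). With a sufficiently accurate volatility model, the procedure coincides with the usual debiased estimator with probability tending to one.
4. **Optimality.** The estimation bound is optimal up to a constant for large $T$. For the Hölder classes of Theorem 4, with smoothness $p$ in $d_c$ variables, root-$T$ accuracy is possible if $p>d_c/2$ and impossible if $p<d_c/2$.

## 2 Preliminaries and Related Work

### 2.1 Heterogeneous IPCA

HeterIPCA produces loadings through layers
$$H^{(l+1)}=\mathrm{ReLU}\big(\hat AH^{(l)}W^{(l)}+\mathbf 1b^{(l)\top}\big),\qquad \|\hat A\|_{\rm op}\le1, \tag{1}$$
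and fits them by least squares. Its inference follows Chernozhukov et al. (2018) and Farrell et al. (2025).

An example shows why latent factors need a different criterion. Take several equal industries and one factor of strength $s$ with constant loadings. Let $P^*$ project onto the constant vector. Let the noise be a unit-variance shock along $w$, the normalized indicator of one industry. Once the factors are fitted, population least squares maximizes $\langle P,sP^*+ww^\top\rangle$ over rank-one projectors. The maximizer differs from $P^*$ by an amount that depends only on $s$ and the number of industries.

### 2.2 Conditional Models with Latent Factors

Chen et al. (2023) develop inference for additive sieve loadings as the number of assets diverges. Beney and Filipović (2026) treat kernel loadings on stationary panels and bound the error of fitted returns. Zhang et al. (2024) bound prediction risk for shared nonlinear representations. Our target is the loading space itself, for a general class, and the number of assets may stay fixed.

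### 2.3 Low-Rank Signals in Structured Noise

The closest predecessor of Theorem 1 is Saunderson et al. (2012). They prove the threshold one half for recovery by a semidefinite program under diagonal noise, and extend their analysis to block-diagonal noise. Our operator (3) is a two-subspace, arbitrary-graph version of their certificate.

Zhang et al. (2022) estimate a fixed subspace under a small incoherence constant, and allow a known set of corrupted entries. Cai et al. (2021) obtain entropy-based rates for structured subspaces. Here the subspace and the noise covariance change at every date, so there is no fixed covariance matrix to estimate.

Our estimator aggregates pairwise tests, following Birgé (2006), through the multiplicative update of Cesa-Bianchi et al. (2007). Related online schemes appear in Appel and Kosoy (2025) and in arXiv:2309.01698. The new ingredient is the test.

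### 2.4 Debiasing without a Second Nuisance Model

The closest predecessor of Theorem 3 is Hirshberg and Wager (2021). They balance a Donsker class instead of modeling a Riesz representer; see also Gu et al. (2026). Their weights use the entire observed design. Our analogue of the design is latent, and later instruments depend on earlier noise, so the weights must be chosen in advance.

Deshpande et al. (2018) construct such weights for linear regression. Leiner et al. (2026) and Quaini (2026) treat dependent data using estimated correction terms. We instead use defensive forecasting (Blackwell, 1956; Vovk et al., 2005), together with chaining (Cesa-Bianchi and Lugosi, 1999) and a quadratic betting factor in the style of Catoni (2012).

## 3 Methodology

For matrices, $\|\cdot\|$, $\|\cdot\|_*$ and $\langle\cdot,\cdot\rangle$ denote the Frobenius norm, nuclear norm and trace inner product. Put $\mathrm{sym}(Z)=(Z+Z^\top)/2$. For rank-$K$ orthogonal projectors, write $P^\perp=I-P$ and $d(P,Q)=\|P-Q\|$. Then $\|P^\perp Q\|^2=d(P,Q)^2/2$.

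### 3.1 IPCA with Graph-Correlated Noise

Let $(\mathcal F_t)$ be a filtration and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. A quantity at date $t$ is *predictable* if it is $\mathcal F_{t-1}$-measurable. The instruments $X_t$ are predictable and include a graph $\mathcal G_t$ on the current assets. Returns satisfy
$$r_t=\alpha_t+u_t+\varepsilon_t,\qquad u_t=G^*(X_t)f_t,\qquad t=1,\dots,T. \tag{2}$$
Only $X_t$ and $r_t$ are observed. Our target is the projector $P_t^*=P^*(X_t)$ onto the $K$-dimensional column space of $G^*(X_t)$. It is unchanged by rotations of the factors. The pricing error $\alpha_t$ is predictable, with $P_t^*\alpha_t=0$.

Let $\mathcal S_{\mathcal G}$ be the symmetric matrices supported on the diagonal and the edges of $\mathcal G$. A symmetric matrix *vanishes on* $\mathcal G$ if it is orthogonal to $\mathcal S_{\mathcal G}$.

**Definition 1.** The *separation* and the *neighborhood leverage* are
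$$\gamma_{\mathcal G}(P,Q)=\min_{\Omega\in\mathcal S_{\mathcal G},\,\|\Omega\|=1}\|P^\perp\Omega Q^\perp\|^2,\qquad \kappa_{\mathcal G}(P)=\max_i\|P_{\mathcal N_i,\mathcal N_i}\|_{\rm op},$$
where $\mathcal N_i$ consists of node $i$ and its neighbors. A class $\mathcal P$ of maps from instruments to rank-$K$ projectors is *$\gamma$-separated*, for $0<\gamma\le1$, if $\gamma_{\mathcal G}(P(x),Q(x))\ge\gamma$ for all $P,Q\in\mathcal P$ and all $x$. This includes $P=Q$, and $\mathcal G$ is the graph in $x$.

Thus $\kappa_{\mathcal G}(P)$ is the largest share of the squared loadings of any combination of factors that lies in one neighborhood.

### 3.2 Parameter Estimation

A quadratic form that vanishes on the graph has zero mean under the noise. For symmetric $E$, define
$$\mathcal A_{P,Q}(E)=E+\mathrm{sym}(P^\perp YQ^\perp), \tag{3}$$
where $Y\in\mathcal S_{\mathcal G}$ is chosen so that the result vanishes on $\mathcal G$. When $\gamma_{\mathcal G}(P,Q)>0$, this choice exists and is unique (Lemma A1).

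Let $\mathcal P$ be finite and $\gamma$-separated, with prior $\pi_1$, and write $P_t=P(X_t)$. With $s$ and $b$ from Assumption 1 below, set $\rho=\gamma s/(1+\gamma s)$ and $\eta=\rho/(4160b^2)$. Define
$$g_t(P,Q)=\mathrm{clip}\left(\frac{\eta\,r_t^\top\mathcal A_{P_t,Q_t}(P_t-Q_t)\,r_t}{\max\{1,s\,d(P_t,Q_t)^2\}}\right),$$
$$\pi_{t+1}(P)=\pi_t(P)\Big(1+\sum_Q\pi_t(Q)g_t(P,Q)\Big), \tag{4}$$
where clip truncates to $[-1/2,1/2]$. Since $g_t$ is antisymmetric, $\pi_{t+1}$ is again a probability distribution.

The estimate $\hat P_t$ is a candidate $P_t$ that minimizes $\sum_Q\pi_t(Q)\min\{d(P_t,Q_t)^2,1/s\}$. It is formed before $r_t$ is observed.

### 3.3 Inference

Let $F_t(P)=c_t+\langle C_t,P\rangle$, where the scalar $c_t$ and the symmetric matrix $C_t$ are observed by the end of date $t$. We seek the time average of
$$\mu_t=\mathbb E_tF_t(P_t^*).$$
Write $\bar C_t=\mathbb E_tC_t$, which need not be known. Section 5 gives two examples.

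**Nets.** The class $\mathcal P$ may now be infinite. Let $\mathcal H(\delta)$ be the logarithm of the smallest size of a $\delta$-net in $\mathcal P$ for the distance $\sup_xd(P(x),Q(x))$. Fix $\delta\in(0,1]$ and an integer $k_*\ge0$. For $0\le k\le k_*$, let $\mathcal P_k$ be a smallest net of radius $\delta_k=2^{-k}\delta$. Put $\delta_*=\delta_{k_*}$.

**Score.** Run (4) on $\mathcal P_0$ with the uniform prior. Write $\hat P_t=O_tO_t^\top$ with $O_t^\top O_t=I_K$, and let $\mathcal A_t=\mathcal A_{\hat P_t,\hat P_t}$. For a predictable weight matrix $\Gamma_t$ with $\hat P_t\Gamma_t=0$, set
$$\psi_t=F_t(\hat P_t)+s^{-1}r_t^\top\mathcal A_t(\Gamma_tO_t^\top+O_t\Gamma_t^\top)\,r_t. \tag{5}$$
When $\alpha_t=0$, its first-order bias is
$$2\big\langle\Delta_t(P^*),\ \Gamma_t\Lambda_t-\hat P_t^\perp\bar C_tO_t\big\rangle,$$
where
$$\Delta_t(P)=\hat P_t^\perp P_tO_t,\qquad \Lambda_t=s^{-1}O_t^\top\mathbb E_t[u_tu_t^\top]O_t.$$
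The matrix $\Lambda_t$ plays the role of the Hessian. The usual approach estimates it to make each bias term small. We only make the terms cancel over time.

**Tests.** Define the symmetric $K\times K$ matrix $\tilde\Lambda_t$ by $\langle U,\tilde\Lambda_t\rangle=s^{-1}r_t^\top\mathcal A_t(O_tUO_t^\top)r_t$ for all symmetric $U$. The observable imbalance is
$$N_t=\Gamma_t\tilde\Lambda_t-\hat P_t^\perp C_tO_t.$$
We test it against the following predictable sequences $h_t^j$.

- Level $0$ consists of $\pm\Delta_t(P)$ for $P\in\mathcal P_0$.
- Level $k\ge1$ consists of $\pm\lambda_k\{\Delta_t(P)-\Delta_t(Q)\}$ for $(P,Q)\in\mathcal P_k\times\mathcal P_{k-1}$.

Here $\lambda_k=\delta_k^{-1}(B_k/T)^{1/2}$ and $B_k=B+k+\mathcal H(\delta_k)$, for a budget $B$ specified in Theorem 3. The tests at level $k$ share initial wealth $2^{-k-1}$ equally. With a constant $c_0$ fixed in (A6), put
$$w_{t+1}^j=w_t^j\,\frac{1+\langle h_t^j,N_t\rangle+\langle h_t^j,N_t\rangle^2}{1+c_0\|h_t^j\|^2},\qquad W_t=\sum_jw_t^j,\qquad \bar h_t=\sum_j\frac{w_t^jh_t^j}{1+c_0\|h_t^j\|^2}. \tag{6}$$

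**Weights.** Let $\beta$ be the bound in Assumption 2 below. Let $\Gamma_t^0$ be any predictable proposal with $\hat P_t\Gamma_t^0=0$ and $\|\Gamma_t^0\|\le\beta$. It may come from a volatility model or simply be zero. Choose
$$\Gamma_t=\begin{cases}-\beta\,\bar h_t/\|\bar h_t\|,&\text{if }W_t>e^B\text{ and }\bar h_t\ne0,\\ \Gamma_t^0,&\text{otherwise.}\end{cases} \tag{7}$$

## 4 Main Theoretical Results

### 4.1 Identification and Nonasymptotic Bound

Write $|\xi|_q=(\mathbb E_t|\xi|^q)^{1/q}$.

**Assumption 1.** There are $q\ge2$ and known $s>0$, $b\ge1$ such that the following hold almost surely at every date, for all unit vectors $w$ and all symmetric $A$ that vanish on $\mathcal G_t$.

1. $S_t:=\mathbb E_t[u_tu_t^\top]\succeq sP_t^*$, $\ |(w^\top u_t)^2|_q\le bs$, and $\|\alpha_t\|^2\le s$.
2. $\mathbb E_t\varepsilon_t=0$, $\ \mathbb E_t[u_t\varepsilon_t^\top]=0$, and $\mathbb E_t[\varepsilon_t\varepsilon_t^\top]\in\mathcal S_{\mathcal G_t}$.
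3. $|w^\top\varepsilon_t|_q\le b$, $\ |u_t^\top A\varepsilon_t|_q\le b\sqrt s\,\|P_t^*A\|$, and $|\varepsilon_t^\top A\varepsilon_t|_q\le b\|A\|$.

Part 1 lets $S_t$ follow any path between $sP_t^*$ and a multiple of it. Given part 1, the other parts hold, after enlarging $b$, if the noise is $N(0,\Omega_t)$ conditionally on the past and the factors, with $\Omega_t\in\mathcal S_{\mathcal G_t}$ and $\Omega_t\preceq I$. Thus $s$ measures factor strength against the strongest local shock. With industry-wide shocks it need not grow with the number of assets.

**Theorem 1.**

1. For every graph, $\gamma_{\mathcal G}(P,Q)\ge1-\kappa_{\mathcal G}(P)-\kappa_{\mathcal G}(Q)$. Hence a class with leverage at most $\kappa_0<1/2$ is $(1-2\kappa_0)$-separated.
2. Let symmetric matrices $S,S'$ have range projectors $P,Q$ with $\gamma_{\mathcal G}(P,Q)>0$. If $S+\Omega=S'+\Omega'$ with $\Omega,\Omega'\in\mathcal S_{\mathcal G}$, then $S=S'$.
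3. Let $\mathcal G$ be a disjoint union of at least three cliques, each with at least $K$ nodes. For every $\kappa\in[1/3,1/2]$, some $P$ has leverage $\kappa$ and $\gamma_{\mathcal G}(P,P)=1-2\kappa$. For every $\kappa\in(1/2,1]$ with $s(2\kappa-1)\le1$, two different projectors of leverage $\kappa$ generate the same Gaussian returns, with factor strength $s$ and noise covariances in $\mathcal S_{\mathcal G}$ bounded by $I$.

**Theorem 2.** Let Assumption 1 hold, and let $\mathcal P$ be finite and $\gamma$-separated. There is a constant $C_b$, depending only on $b$, such that for every $P\in\mathcal P$,
$$\mathbb E\sum_{t=1}^T\min\Big\{d(\hat P_t,P_t^*)^2,\frac1s\Big\}\le C_b\left[\Big(\frac1s+\frac1{\gamma s^2}\Big)\log\frac1{\pi_1(P)}+\frac1\gamma\,\mathbb E\sum_{t=1}^T\Big(d(P_t,P_t^*)^2+\frac{\|\alpha_t\|^2}s\Big)\right]. \tag{8}$$

Appendix A.1 proves both theorems. In Theorem 2 the truth need not belong to $\mathcal P$. If it does and $\alpha_t=0$, the average error is of order $1/T$, with no floor that depends on the number of assets. Since $d^2\le2K$, the truncation costs only a constant factor when $Ks$ is bounded.

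### 4.2 Asymptotic Normality of Inference

We now take $s\ge1$. If $s<1$, divide returns by $\sqrt s$ and replace $b$ by $b/s$.

**Assumption 2.** Almost surely, $|\langle C_t,E\rangle|_q\le b\|E\|$ for every symmetric $E$, and $|F_t(P_t^*)-\mu_t|_q\le b/\sqrt s$. A known $\beta>0$ satisfies $\|P^\perp\bar C_tP\|\le\beta$ for every projector $P$.

Define
$$B_0=\mathcal H(\delta)+sT\delta^2+\sum_t\mathbb E\|\alpha_t\|^2,\qquad R_T=B+T\delta_*+\sqrt T\int_{\delta_*/2}^{\delta}\sqrt{\mathcal H(x)}\,dx.$$
Pricing errors enter through $D_t=2s^{-1}\alpha_t^\top\Gamma_tO_t^\top\mathbb E_tu_t$, which is zero when $\alpha_t=0$.

**Theorem 3.** Let Assumptions 1 and 2 hold with $s\ge1$. Let $\mathcal P$ be $\gamma$-separated and contain the nonrandom map $P^*$, and take $B\ge B_0+\log(3T)$. Constants below depend only on $(b,\beta,\gamma,K,q)$. Limits are taken as $T\to\infty$ along any sequence of models in which these five quantities are fixed.

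1. For every stopping time $\tau\le T$,
$$\mathbb E\Big|\sum_{t\le\tau}(\mathbb E_t\psi_t-\mu_t-D_t)\Big|\lesssim R_T,\qquad \mathbb E\Big|\sum_{t\le\tau}(\psi_t-\mu_t-D_t)\Big|\lesssim\sqrt{T/s}+R_T.$$

2. Suppose $q>2$ and $R_T=o(\sqrt{T/s})$. Let $\mu_t^\circ$ be observable and predictable, with $\sum_t(\mu_t^\circ-\mu_t)^2=o_P(T/s)$. Put $V_t=\sum_{i\le t}(\psi_i-\mu_i^\circ)^2$. Fix $v>0$ and set $v_T=vT/s$. Let $\tau$ be the first date with $V_t\ge v_T$, or $T$ if there is none. With an independent $\zeta\sim N(0,1)$,
$$\frac{\sum_{t\le\tau}(\psi_t-\mu_t-D_t)+(v_T-V_\tau)_+^{1/2}\,\zeta}{\sqrt{v_T}}\ \xrightarrow{d}\ N(0,1). \tag{9}$$
There is a constant $v_0$ such that $\mathbb P(\tau=T)\to1$ whenever $v\ge v_0$. If $sV_T/T$ converges in probability to a positive constant, then also
$$V_T^{-1/2}\sum_{t\le T}(\psi_t-\mu_t-D_t)\xrightarrow{d}N(0,1).$$

3. If $B_0=o(B)$ and $\sum_t\|\Gamma_t^0\Lambda_t-\hat P_t^\perp\bar C_tO_t\|^2=o_P(B)$, then $\Gamma_t=\Gamma_t^0$ at all dates with probability tending to one.

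Appendix A.2 contains the proof. Parts 1 and 2 require no accuracy of the proposal $\Gamma_t^0$. Section 5 supplies $\mu_t^\circ$ for both applications. The stopping rule follows Lai and Siegmund (1983). Together with $\zeta$, it handles variances that never stabilize.

For fixed $s$ and $\alpha_t=0$, the condition on $R_T$ can be met for every fixed class with $\int_0^1\sqrt{\mathcal H}<\infty$. Indeed, $x^2\mathcal H(x)\to0$ as $x\to0$. It therefore suffices to let $T^{1/4}\delta\to0$ slowly, with $\delta_*\le1/T$ and $B=B_0+\log(3T)$.

### 4.3 Optimality

Fix any graph $\mathcal G$ and any rank-$K$ projector $P_0$ with $\kappa_{\mathcal G}(P_0)<1/2$. Choose unit vectors $o$ in its range and $o'$ in its kernel. Let $P[\theta]$ be obtained from $P_0$ by rotating $o$ to $o\cos\theta+o'\sin\theta$.

Let $\mathcal P^{p}$ consist of the maps $x\mapsto P[\theta(x)]$, where $\theta$ ranges over a Hölder ball of smoothness $p$ on $[0,1]^{d_c}$. Take its radius small enough that leverage stays bounded away from $1/2$.

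**Theorem 4.** Take worst cases over the stated class and all models satisfying Assumption 1 with $q=2$, $b=6$ and $\alpha_t=0$. Estimators may use the whole sample.

1. Let $s>0$, let $k\ge1$ be an integer, and put $\gamma=\gamma_{\mathcal G}(P_0,P_0)/2$. For all sufficiently large $T$, there is a $\gamma$-separated class of $2^k$ maps on which every estimator has worst-case loss, as on the left of (8), at least
$$c\,k\Big(\frac1s+\frac1{\gamma s^2}\Big).$$
Here $c>0$ is universal.
2. Fix $s\ge1$, $p\ne d_c/2$ and $z=(o+o')/\sqrt2$. Over $\mathcal P^p$, the minimax expected absolute error for $T^{-1}\sum_tz^\top P_t^*z$ is of order $T^{-\min\{1/2,\,p/d_c\}}$.

See Appendix A.3 for the proof.

## 5 Applications

### 5.1 Graph-Convolutional Loadings (Parameter Estimation)

Consider networks (1) with $M$ parameters, depth $L$, widths at most $J$, inputs in $[-1,1]$, and parameters bounded in absolute value by $A_0\ge1$. The last layer may be linear, and any layer may use $I$ in place of $\hat A$. Let $\mathcal P$ consist of the loading spaces of those networks whose $n\times K$ output always has smallest singular value at least $\sqrt n/A_0$ and leverage at most $\kappa_0<1/2$. Put
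$$\mathcal E=M\{L\log(2JA_0)+\log(3sT)\}.$$

**Corollary 1.** Let Assumptions 1 and 2 hold with $s\ge1$, $\alpha_t=0$ and $P^*\in\mathcal P$. Take $\delta=\delta_*=1/(sT)$ and $B=B_0+\log(3T)$. Then the average of the loss in (8) over dates is $O(\mathcal E/(sT))$, and $R_T=O(\mathcal E)$. Thus the rate condition in Theorem 3(2) holds whenever $\mathcal E=o(\sqrt{T/s})$, whatever the graph sizes.

### 5.2 Alignment and Pricing Errors (Inference)

Let $z_t$ be an observed predictable unit vector, such as a normalized characteristic. Its *alignment* $z_t^\top P_t^*z_t$ is the share of it explained by the loadings. Anonymous (2026) uses statistics of this kind to interpret HeterIPCA. Its *pricing error* $z_t^\top\alpha_t$ is its expected return after the true factors are hedged.

**Corollary 2.** Let Assumption 1 hold with $q>2$ and $s\ge1$. Let $\mathcal P$ and $B$ be as in Theorem 3, with $R_T=o(\sqrt{T/s})$. Run the procedures with $3b$ in place of $b$.

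1. Take $F_t(P)=z_t^\top Pz_t$, $\beta=1/2$ and $\mu_t^\circ=z_t^\top\hat P_tz_t$. If $\sum_t\|\alpha_t\|=o_P(\sqrt T)$, then (9) holds with $D_t$ omitted.
2. Suppose $\|\mathbb E_tr_t\|^2\le\vartheta^2s$ for a known fixed $\vartheta\in(0,1)$. Take $F_t(P)=z_t^\top P^\perp r_t/\sqrt s$, $\beta=\vartheta/2$, $\mu_t^\circ=0$ and $v\ge v_0$. Set
$$Z_T=v_T^{-1/2}\Big\{\sum_{t\le\tau}\psi_t+(v_T-V_\tau)_+^{1/2}\zeta\Big\}.$$
If all $\alpha_t=0$, then $Z_T\xrightarrow{d}N(0,1)$. For alternatives within the budget $B$, we have $Z_T\to\infty$ in probability whenever
$$T^{-1/2}\sum_t\big(z_t^\top\alpha_t-\vartheta^2\|\alpha_t\|\big)\to\infty\quad\text{in probability.}$$

The test needs a bound on risk premia but no model for them. Both corollaries are proved in Appendix A.4.

## 6 Conclusion

A known asset graph separates common factors from local shocks when each neighborhood carries less than half of any factor. Under the stated moment and entropy conditions, this is enough to learn latent loadings out of sample and to conduct inference on them without estimating volatility.

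The results have limits. The graph must contain all noise correlations, the factors must have comparable strength, and $K$ and the tuning bounds must be known. The nets can be exponentially large. Whether gradient-based training can achieve the same guarantees remains open.

## A Appendix

### A.1 Proof of Theorems 1 and 2

We drop the date index when only one date is involved. For all real $x$,
$$\log(1+\mathrm{clip}(x))\ge x-x^2,\qquad \log(1+x+x^2)\ge x-x^2. \tag{A1}$$
To check this, use $\log(1+x)\ge x-x^2$ for $x\ge-1/2$. For $x>1/2$, note that $x-x^2\le1/4<\log(3/2)$. For $x<-1/2$, note that $x-x^2<-3/4$ while both logarithms are at least $-\log2$.

#### A.1.1 Quadratic Forms

**Lemma A1.** If $\gamma_{\mathcal G}(P,Q)\ge\gamma>0$, then (3) defines a linear operator with $\mathcal A_{P,Q}=\mathcal A_{Q,P}$. The matrix $Z=P^\perp YQ^\perp$ satisfies $\|Z\|\le\|E\|/\sqrt\gamma$.

*Proof.* Let $\Pi$ be the orthogonal projection onto $\mathcal S_{\mathcal G}$. On this space, the map $\mathcal LY=\Pi\,\mathrm{sym}(P^\perp YQ^\perp)$ satisfies
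$$\langle Y,\mathcal LY\rangle=\|P^\perp YQ^\perp\|^2\ge\gamma\|Y\|^2.$$
So $\mathcal LY=-\Pi E$ has a unique solution. For that solution, $\|Z\|^2=-\langle Y,E\rangle\le\|Z\|\|E\|/\sqrt\gamma$. Swapping $P$ and $Q$ leaves $\mathrm{sym}(P^\perp YQ^\perp)$ unchanged. ∎

Put $m=\mathbb E_tu$ and $\omega=\|\alpha\|/\sqrt s\le1$. Assumption 1 gives $S\preceq bsP^*$, $\|m\|\le\sqrt{bs}$, and $|w^\top u|_q\le\sqrt{bs}$ for unit $w$.

**Lemma A2.** If $A$ is predictable, symmetric and vanishes on the graph, then
$$\mathbb E_t[r^\top Ar]=\langle A,S\rangle+2\alpha^\top Am+\alpha^\top A\alpha,$$
$$|r^\top Ar|_q\le b\big\{s\|P^*AP^*\|_*+2\sqrt s\|P^*A\|+\|A\|+\omega(3s+2\sqrt s)\|A\|\big\}.$$

*Proof.* Expand $r=\alpha+u+\varepsilon$. Assumption 1(2) gives the mean. Diagonalizing $P^*AP^*$ and applying Minkowski's inequality gives $|u^\top Au|_q\le bs\|P^*AP^*\|_*$. Assumption 1(3) bounds $2u^\top A\varepsilon$ and $\varepsilon^\top A\varepsilon$. The terms containing $\alpha$ have total norm at most $\|A\alpha\|(2\sqrt{bs}+2b+\sqrt s)$. ∎

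#### A.1.2 Proof of Theorem 1

For every $\Omega$,
$$\|P^\perp\Omega Q^\perp\|^2=\|\Omega\|^2-\|P\Omega\|^2-\|\Omega Q\|^2+\|P\Omega Q\|^2. \tag{A2}$$
If $\Omega\in\mathcal S_{\mathcal G}$, its $i$th row and column are supported on $\mathcal N_i$. Hence $\|P\Omega\|^2\le\kappa_{\mathcal G}(P)\|\Omega\|^2$ and $\|\Omega Q\|^2\le\kappa_{\mathcal G}(Q)\|\Omega\|^2$. This proves part 1.

In part 2, $P^\perp(\Omega-\Omega')Q^\perp=P^\perp(S'-S)Q^\perp=0$. Thus $\Omega=\Omega'$.

For part 3, take matrices $U_1,U_2,U_3$ with $K$ orthonormal columns, supported on three different cliques. Let $\Omega=U_1U_1^\top-U_2U_2^\top\in\mathcal S_{\mathcal G}$.

For $\kappa\in[1/3,1/2]$, let $P$ project onto the columns of $\sqrt\kappa(U_1+U_2)+\sqrt{1-2\kappa}\,U_3$. Its leverage is $\kappa$. Also $\|P\Omega\|^2=\kappa\|\Omega\|^2$ and $P\Omega P=0$, so (A2) gives equality in part 1.

For $\kappa>1/2$, let $P$ and $Q$ project onto the columns of $\sqrt\kappa U_1+\sqrt{1-\kappa}\,U_2$ and $\sqrt{1-\kappa}\,U_1+\sqrt\kappa U_2$. Then $P-Q=(2\kappa-1)\Omega$, and
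$$sP+\tfrac12\{I-s(P-Q)\}=sQ+\tfrac12\{I+s(P-Q)\}.$$
Both noise covariances lie in $\mathcal S_{\mathcal G}$ and between $0$ and $I$. ∎

#### A.1.3 Proof of Theorem 2

Let $\ell(P,Q)=\min\{1,s\,d(P,Q)^2\}$. Its square root is a metric. Fix a date and two candidate projectors $P,Q$, and put
$$d=d(P,Q),\quad e=d(Q,P^*),\quad a^2=d(P,P^*)^2+\omega^2,\quad y=sd^2,\quad x=sa^2/\gamma.$$
Write $\ell=\min\{1,y\}$. We first prove
$$\mathbb E_t\log(1+g_t(P,Q))\ge\eta\ell/16-\rho x. \tag{A3}$$

Write $A=\mathcal A_{P,Q}(P-Q)=Q^\perp-P^\perp+\mathrm{sym}(Z)$. Here $Z=P^\perp ZQ^\perp$, $\|Z\|\le d/\sqrt\gamma$ and $\|A\|\le2d/\sqrt\gamma$. The triangle inequality gives $e\le a+d$ and $e^2\ge d^2/2-a^2$.

**Mean.** We have
$$\langle Q^\perp,S\rangle\ge se^2/2,\qquad \langle P^\perp,S\rangle\le bsa^2/2,\qquad |\langle Z,S\rangle|\le\|Z\|\|P^\perp S\|\le b\sqrt{xy}.$$
The terms containing $\alpha$ in Lemma A2 are at most $3bs\omega\|A\|\le6b\sqrt{xy}$ in absolute value. Therefore
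$$\mathbb E_t[r^\top Ar]\ge y/4-bx-7b\sqrt{xy}\ge y/8-99b^2x.$$

**Second moment.** Using $Z=P^\perp ZQ^\perp$ again,
$$\|P^*AP^*\|_*\le\frac{e^2+a^2}2+\frac{ad}{\sqrt\gamma}\le2d^2+\frac{2a^2}\gamma,\qquad \|P^*A\|\le d+\frac{(a+d)d}{\sqrt\gamma}.$$
Lemma A2 now gives
$$|r^\top Ar|_2\le b\Big\{2x+2y+2\sqrt y+\frac{2y+2\sqrt y}{\sqrt{\gamma s}}+6\sqrt{xy}\Big(1+\frac1{\sqrt s}\Big)\Big\}.$$
Each of $1$, $1/s$ and $1/(\gamma s)$ is at most $1/\rho$. Let $\Upsilon=r^\top Ar/\max\{1,y\}$. If $x\le1/\rho$, it follows that
$$\mathbb E_t\Upsilon\ge\frac\ell8-99b^2x,\qquad \mathbb E_t\Upsilon^2\le\frac{b^2}\rho\big(8\sqrt\ell+14\sqrt x\big)^2\le\frac{260b^2}\rho(\ell+x).$$
By (A1) and the choice of $\eta$, the left side of (A3) is at least $\eta(\ell/16-100b^2x)$. This proves (A3) when $x\le1/\rho$. If $x>1/\rho$, the right side of (A3) is below $-\log2$, so (A3) again holds.

**Summation.** Fix $P\in\mathcal P$. Since $\pi_{T+1}(P)\le1$, Jensen's inequality gives
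$$\log\frac1{\pi_1(P)}\ge\sum_t\sum_Q\pi_t(Q)\log(1+g_t(P,Q)).$$
Let $\bar\ell_t=\sum_Q\pi_t(Q)\ell(P_t,Q_t)$. Taking expectations and using (A3),
$$\mathbb E\sum_t\bar\ell_t\le\frac{16}\eta\Big\{\log\frac1{\pi_1(P)}+\rho\,\mathbb E\sum_tx_t\Big\}.$$
The definition of $\hat P_t$ and the triangle inequality give $\ell(\hat P_t,P_t)\le4\bar\ell_t$. Hence $\ell(\hat P_t,P_t^*)\le8\bar\ell_t+2x_t$. Sum over $t$, divide by $s$, and use $1/(s\rho)=1/s+1/(\gamma s^2)$. ∎

### A.2 Proof of Theorem 3

Let $d_t=d(\hat P_t,P_t^*)$ and $e_t=d_t+\omega_t$. Both are predictable and bounded. Since $s\ge1$, we have $d_t^2\le2Ks\min\{d_t^2,1/s\}$. Theorem 2, applied to the nearest point of $\mathcal P_0$, gives
$$\mathbb E\sum_te_t^2\lesssim B_0\le B. \tag{A4}$$

#### A.2.1 Expansion of the Score

The triangle and projection inequalities give
$$\|\hat P^\perp S\hat P^\perp\|\lesssim sd^2,\qquad\|\hat P^\perp m\|\lesssim\sqrt s\,d,\qquad\|O^\top\alpha\|\le d\|\alpha\|.$$
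The correction in $\mathcal A_t(E)$ has the form $\hat P^\perp Y\hat P^\perp$ and norm $O(\|E\|)$. Thus Lemma A2 gives, for predictable symmetric $E$,
$$s^{-1}\mathbb E_t[r^\top\mathcal A_t(E)r]=s^{-1}\langle E,S\rangle+2s^{-1}\alpha^\top Em+O(e^2\|E\|).$$

First take $E=OUO^\top$ and put $\bar\Lambda=\mathbb E_t\tilde\Lambda$. Since $\Lambda\succeq O^\top P^*O\succeq(1-d^2)I$, we obtain, for a constant $c_1$,
$$\|\bar\Lambda-\Lambda\|\lesssim e^2,\qquad\bar\Lambda\succeq(1-c_1e^2)I. \tag{A5}$$
Lemma A2 and $\|P^*AP^*\|_*\le\sqrt K\|A\|$ also give $|\langle U,\tilde\Lambda\rangle|_2\lesssim\|U\|$. By Assumption 2 and $\|\Gamma_t\|\le\beta$, we can therefore fix a constant $c_0\ge1$ such that
$$\mathbb E_t\langle h,N_t\rangle^2\le(c_0-1)\|h\|^2\quad\text{for every predictable }h. \tag{A6}$$
In particular, $\bar N_t=\mathbb E_tN_t$ has norm at most $\sqrt{c_0}$.

Next take $E=\Gamma O^\top+O\Gamma^\top$ and write $\Delta=\Delta_t(P^*)$. Since $S=P^*S$,
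$$\hat P^\perp SO=\hat P^\perp P^*(OO^\top+\hat P^\perp)SO=s\Delta\Lambda+O(sd^2).$$
The correction in (5) therefore has mean $2\langle\Delta,\Gamma\Lambda\rangle+D_t+O(e^2)$.

Relative to $\hat P$, the two diagonal blocks of $P^*-\hat P$ each have nuclear norm $d^2/2$. Hence $\langle\bar C,P^*-\hat P\rangle=2\langle\Delta,\hat P^\perp\bar CO\rangle+O(d^2)$. Combining these expansions with (A5),
$$\mathbb E_t\psi_t-\mu_t-D_t=2\langle\Delta_t(P^*),\bar N_t\rangle+O(e_t^2). \tag{A7}$$

For the same $E$, each term of $\mathcal A_t(E)$ has $\hat P^\perp$ on at least one side. So $\|P^*\mathcal A_t(E)P^*\|_*\lesssim d$. Lemma A2, Assumption 2 and (A7) now give
$$|\psi_t-\mu_t|_q\lesssim s^{-1/2}+e_t,\qquad|\mathbb E_t\psi_t-\mu_t|\lesssim e_t. \tag{A8}$$

#### A.2.2 Control of the Tests

**Lemma A3.** For every test $j$ and every stopping time $\tau\le T$,
$$\mathbb E\Big|\sum_{t\le\tau}\langle h_t^j,N_t\rangle\Big|\lesssim B+\log\frac1{w_1^j}+\mathbb E\sum_{t\le T}\|h_t^j\|^2.$$

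*Proof.* All wealths are positive, $W_1\le1$, and $\|\bar h_t\|\le W_t$. By (6) and (A6),
$$\mathbb E_tW_{t+1}\le W_t+\sum_jw_t^j\,\frac{\langle h_t^j,\bar N_t\rangle-\|h_t^j\|^2}{1+c_0\|h_t^j\|^2}\le W_t+\langle\bar h_t,\bar N_t\rangle. \tag{A9}$$
In the first case of (7), Assumption 2 and (A5) give
$$\langle\bar h_t,\bar N_t\rangle\le-\beta\frac{\langle\bar h_t,\bar h_t\bar\Lambda_t\rangle}{\|\bar h_t\|}+\beta\|\bar h_t\|\le\beta c_1e_t^2W_t.$$
This step uses only a lower bound on $\bar\Lambda_t$, which is why no estimate of it is needed. In the second case of (7), $\langle\bar h_t,\bar N_t\rangle\le\sqrt{c_0}\,e^B$.

Thus $\tilde W_t=W_t\exp(-\beta c_1\sum_{i<t}e_i^2)$ satisfies $\mathbb E_t\tilde W_{t+1}\le\tilde W_t+\sqrt{c_0}\,e^B$. Optional stopping, Jensen's inequality and (A4) give
$$\mathbb E\log^+W_{\tau+1}\le\log\big(2+\sqrt{c_0}\,Te^B\big)+\beta c_1\mathbb E\sum_te_t^2\lesssim B.$$
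Since $w_{\tau+1}^j\le W_{\tau+1}$, inequality (A1) implies
$$\sum_{t\le\tau}\langle h_t^j,N_t\rangle\le\log\frac1{w_1^j}+\log^+W_{\tau+1}+\sum_{t\le T}\big(\langle h_t^j,N_t\rangle^2+c_0\|h_t^j\|^2\big).$$
The test $-h^j$ gives the same bound for the negative of the sum. Take expectations and use (A6). ∎

#### A.2.3 Chaining and Part 1

Let $P^{(k)}\in\mathcal P_k$ be nearest to $P^*$. These choices are nonrandom. Write
$$\Delta_t(P^*)=\Delta_t(P^{(0)})+\sum_{k=1}^{k_*}\big\{\Delta_t(P^{(k)})-\Delta_t(P^{(k-1)})\big\}+\big\{\Delta_t(P^*)-\Delta_t(P^{(k_*)})\big\}.$$
We bound the contribution of each piece to $\mathbb E|\sum_{t\le\tau}\langle\Delta_t(P^*),N_t\rangle|$.

- The first piece has norm at most $d_t+\delta$. By Lemma A3 and (A4), it contributes $O(B)$.
- The $k$th difference has norm at most $3\delta_k$. Its test has $\log(1/w_1^j)\lesssim B_k$ and $\sum_t\|h_t^j\|^2\le9B_k$. It contributes $O(B_k/\lambda_k)=O(\delta_k\sqrt{TB_k})$.
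- The last piece has norm at most $\delta_*$. By (A6), it contributes $O(T\delta_*)$.

Since $\mathcal H$ is nonincreasing, $B\ge1$ and $T\delta^2\le B$,
$$\sum_{k=1}^{k_*}\delta_k\sqrt{TB_k}\lesssim\delta\sqrt{TB}+\sqrt T\int_{\delta_*/2}^\delta\sqrt{\mathcal H}\le R_T.$$
The martingale $\sum_{t\le\tau}\langle\Delta_t(P^*),N_t-\bar N_t\rangle$ has second moment $O(B)$, by (A4) and (A6). Summing (A7) now proves the first bound in part 1.

Let $\xi_t=\psi_t-\mathbb E_t\psi_t$. By (A4) and (A8), $\mathbb E\sum_t\xi_t^2\lesssim T/s+B$. This proves the second bound.

#### A.2.4 Parts 2 and 3

We use McLeish's (1974) theorem in the following form. If a martingale difference array satisfies $\mathbb E\max_iY_{T,i}^2\to0$ and $\sum_iY_{T,i}^2\to1$ in probability, then $\sum_iY_{T,i}\xrightarrow dN(0,1)$.

Since $1\le B\le R_T=o(\sqrt{v_T})$, we have $B=o(v_T)$. Call a date *good* if $e_t\le s^{-1/2}$, which is a predictable event. By (A8), $|\xi_t|_q\lesssim s^{-1/2}$ on good dates and $|\xi_t|_q\lesssim e_t$ on the others. Hence
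$$\mathbb E\max_t\xi_t^2\lesssim T^{2/q}/s+B=o(v_T).$$
Also $\sum_t(\psi_t-\mu_t^\circ-\xi_t)^2=o_P(v_T)$, by (A4), (A8) and the condition on $\mu_t^\circ$. The overshoot of $V_t$ at $\tau$ is therefore negligible, and
$$V_\tau\le v_T+o_P(v_T),\qquad\sum_{t\le\tau}\xi_t^2=V_\tau+o_P(v_T). \tag{A10}$$

Represent $\zeta$ as $T^{-1/2}\sum_{i\le T}\zeta_i$ with independent standard normal $\zeta_i$. Append the increments $\{(v_T-V_\tau)_+/T\}^{1/2}\zeta_i$ to the sequence $\xi_t\mathbf 1\{t\le\tau\}$, and divide all increments by $\sqrt{v_T}$. By (A10), this array satisfies McLeish's conditions. Part 1 shows that the remaining bias is $o_P(\sqrt{v_T})$, which proves (9).

On good dates, $s\xi_t^2$ has a bounded conditional moment of order $q/2>1$. The martingale weak law bounds its sum over those dates by $c_2T+o_P(T)$ for a constant $c_2$. The other dates contribute $O_P(sB)=o_P(T)$. So $sV_T\le c_2T+o_P(T)$, and any $v_0>c_2$ works.

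If $sV_T/T\to v>0$ in probability, then (A10) holds with $\tau=T$ and the appended term is negligible. This gives the last claim of part 2.

For part 3, the first inequality in (A9) gives $\mathbb E_tW_{t+1}\le W_t(1+\|\bar N_t\|^2/4)$. By the maximal inequality for nonnegative supermartingales, with probability at least $1-e^{-B/2}$,
$$\log W_t\le\frac B2+\frac14\sum_{i<t}\|\bar N_i\|^2\quad\text{for all }t.$$
Let $\sigma$ be the first date with $W_t>e^B$, or $T+1$ if there is none. Before $\sigma$ we have $\Gamma_i=\Gamma_i^0$. So (A4), (A5) and the hypotheses give $\sum_{i<\sigma}\|\bar N_i\|^2=o_P(B)$. Hence $\mathbb P(\sigma\le T)\to0$. ∎

### A.3 Proof of Theorem 4

#### A.3.1 Estimation

Put $\gamma_0=\gamma_{\mathcal G}(P_0,P_0)>0$ and $\iota=\min\{s,\gamma_0s^2\}$. We construct a continuous curve of Gaussian models with projectors $P_\theta\ne P_0$ for small $\theta>0$. Their one-date Kullback–Leibler divergence from $\theta=0$ will satisfy
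$$\mathrm{KL}\le9\iota\,d(P_\theta,P_0)^2. \tag{A11}$$
Factor covariances will lie between $sP_\theta$ and $3sP_\theta$, and noise covariances between $0$ and $I$. Thus Assumption 1 holds with $q=2$ and $b=6$.

**Case 1: $\gamma_0\ge1/4$ or $\gamma_0s\ge1$.** Take $P_\theta=P[\theta]$ and covariance $I+2sP_\theta$. A direct calculation gives $\mathrm{KL}=s^2d^2/(1+2s)\le4\iota d^2$.

**Case 2: $\gamma_0<1/4$ and $\gamma_0s<1$.** Let $\Omega$ attain the minimum defining $\gamma_0$, and abbreviate $P=P_0$. Since leverage is below $1/2$, (A2) gives $\|P\Omega P\|^2\le\gamma_0$. Hence $2\|P^\perp\Omega P\|^2\ge1-2\gamma_0\ge1/2$. Set
$$U=\frac{P^\perp\Omega P+P\Omega P/2}{2s},\qquad S_\theta=2s(I+\theta U)P(I+\theta U)^\top,\qquad\Omega_\theta=\frac I2-\theta\Omega.$$
The range projector $P_\theta$ of $S_\theta$ has derivative $(P^\perp\Omega P+P\Omega P^\perp)/(2s)$ at zero. So $d^2\ge(1+o(1))\theta^2/(8s^2)$. Moreover,
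$$S_\theta+\Omega_\theta=2sP+I/2-\theta P^\perp\Omega P^\perp+O(\theta^2).$$
Therefore $\mathrm{KL}=(1+o(1))\gamma_0\theta^2$, which proves (A11).

**Reduction to testing.** Divide the dates into $k$ blocks of length $T_0=\lfloor T/k\rfloor$, and let the instrument be the block label. On each block use independent draws from either model $0$ or model $\theta$. Leftover dates use model $0$. Choose $\theta$ so that $9T_0\iota d^2=1/2$.

For large $T$, we have $d^2\le1/s$, and the resulting $2^k$ maps are $\gamma_0/2$-separated by continuity. By Pinsker's inequality, changing one block changes the law by at most $1/2$ in total variation. On that block, the losses of any estimate under the two choices sum to at least $T_0d^2/2$. Averaging over all $2^k$ models, as in Assouad's argument, gives risk at least $kT_0d^2/8=k/(144\iota)$. This proves part 1.

#### A.3.2 Functionals

**Upper bound.** Put $\nu=d_c/p$. A Hölder ball has sup-norm entropy $O(x^{-\nu})$ (Kolmogorov and Tikhomirov, 1959). Since $\theta\mapsto P[\theta]$ is Lipschitz, $\mathcal H(x)\lesssim x^{-\nu}$.

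Take $\delta=T^{-1/(2+\nu)}$ and $B\asymp T^{\nu/(2+\nu)}$. If $\nu<2$, then $\delta_*\le1/T$ gives $R_T=o(\sqrt T)$. If $\nu>2$, then $\delta_*\asymp T^{-1/\nu}$ gives $R_T\lesssim T^{1-1/\nu}$. Apply Theorem 3(1) with $C_t=zz^\top$.

**Lower bound.** Note that $z^\top P[\theta]z=(1+\sin2\theta)/2$. Comparing the constant functions $0$ and $cT^{-1/2}$ in the Gaussian model of Case 1 gives the order $T^{-1/2}$.

For the other order, we let volatility hide the loadings, as selection does in Robins and Ritov (1997). Place the instruments at $T$ points with mutual distances at least of order $T^{-1/d_c}$. Using disjoint smooth bumps, every assignment $\theta(X_t)=a\sigma_t$ with $\sigma_t=\pm1$ is realized in the Hölder ball, where $a=cT^{-p/d_c}$.

Use $N(0,I)$ noise and an orthonormal loading basis whose first vector is the rotated $o$. Let the factors be independent random signs times $\sqrt{3s}$, except that the first factor is active with probability $q_t$ and is otherwise zero. Assumption 1 holds whenever $q_t\ge2/5$.

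Under the first prior, draw independently over dates
$$(\sigma_t,q_t)=\begin{cases}(+1,\,2/5)&\text{with probability }5/8,\\(-1,\,2/3)&\text{with probability }3/8.\end{cases}$$
The second prior reverses the signs. Under either prior, the first factor is active with each sign of $\sigma_t$ with probability $1/4$. When it is inactive, returns do not depend on $\sigma_t$. The data therefore have exactly the same law under both priors.

The prior means of the target are $1/2\pm\sin(2a)/8$. Every estimator thus has worst-case error at least $\sin(2a)/8\asymp T^{-p/d_c}$. ∎

### A.4 Proof of Corollaries 1 and 2

**Corollary 1.** Induction over layers gives $1+\|H^{(l)}\|/\sqrt n\le(2JA_0)^{l+1}$. A second induction shows that changing each parameter by at most $x$ changes the output $G$ by at most $\sqrt n\,L(2JA_0)^{L+1}x$.

For outputs $G,G'$ in the class, with projectors $P,Q$,
$$d(P,Q)=\sqrt2\,\|Q^\perp P\|\le\sqrt2A_0\|G-G'\|/\sqrt n.$$
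Partition the parameter cube into small cubes, and select one class member from each cube that contains one. This gives
$$\mathcal H(x)\lesssim M\{L\log(2JA_0)+\log(1/x)\},\qquad 0<x\le1.$$
Now apply Theorems 1 and 2 and the definition of $R_T$. ∎

**Corollary 2.** For vectors $z,x$ and any projector $P$, Cauchy–Schwarz gives
$$\|P^\perp\mathrm{sym}(zx^\top)P\|\le\tfrac12\big(\|P^\perp z\|\|Px\|+\|P^\perp x\|\|Pz\|\big)\le\tfrac12\|z\|\|x\|.$$
This verifies both choices of $\beta$.

In part 1, $C_t=z_tz_t^\top$ is predictable, so Assumption 2 holds. We have $|\mu_t^\circ-\mu_t|\le d_t$, so (A4) verifies the condition on $\mu_t^\circ$. Finally, $|D_t|\lesssim\|\alpha_t\|/\sqrt s$, and the sum of these terms is $o_P(\sqrt{v_T})$.

In part 2, $C_t=-\mathrm{sym}(z_tr_t^\top)/\sqrt s$, so $|\langle C_t,E\rangle|_q\le3b\|E\|$. Also
$$\mu_t=z_t^\top\alpha_t/\sqrt s,\qquad F_t(P_t^*)-\mu_t=z_t^\top(I-P_t^*)\varepsilon_t/\sqrt s.$$
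Thus Assumption 2 holds, and $\mathbb E\sum_t\mu_t^2\le B/s=o(T/s)$. Under the null, (9) is the claim.

Under the alternative, $\|\mathbb E_tu_t\|\le\|\mathbb E_tr_t\|\le\vartheta\sqrt s$, because $\alpha_t$ is orthogonal to the loading space. So $|D_t|\le\vartheta^2\|\alpha_t\|/\sqrt s$. Since $\mathbb P(\tau=T)\to1$, (9) gives
$$Z_T\ge(vT)^{-1/2}\sum_t\big(z_t^\top\alpha_t-\vartheta^2\|\alpha_t\|\big)-O_P(1).\qquad∎$$
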